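# Optimality of Learning Automata with 2-state Bayesian Estimators in Ergodic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

The β-type learning automaton with 2-state Bayesian estimators stores one probability for each action. Hara et al. proved that it is optimal when the responses are independent and a threshold fixed by its parameters separates the best action from the others. We show that independence is unnecessary. Under the same separation condition, the same automaton is optimal in every stationary ergodic environment, for any number of actions and any constant learning parameter. No mixing condition or rate of averaging is assumed. We also find the exact almost sure logarithmic growth of the number of wrong choices. The separation condition cannot be weakened, and stationarity cannot be replaced by convergence of the time averages. Finally, for independent responses, a moving threshold removes the separation condition altogether.

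## 1 Introduction

In reinforcement learning, a learner collects its own data, so earlier responses decide when each action will be observed again. This causes no bias when responses are independent. When the environment has memory, as radio channels and network traffic do, the responses collected from an action need not represent that action.

Learning automata (LA) are among the simplest learners of this kind [2]. The β-type LA attaches a Bayesian estimator to each action, and it can be viewed as Thompson sampling [3] with a finite and possibly wrong model. Hara, Kanayama, Watanabe, Kato and Kamaya [1] gave a sufficient condition for its optimality when each estimator has only two states. Their martingale proof requires independent responses. The recent analysis of misspecified Thompson sampling by Dai, Chen and Qian [4] also concerns independent responses.

For dependent responses, the closest result known to us is that of Tarrès and Vandekerkhove [5]; see also Laruelle and Pagès [6]. It shows that the linear reward-inaction scheme, with two actions and suitable decreasing steps, finds the better action if the time averages converge at rate $(\log t)^{-1-\varepsilon}$. A general ergodic environment has no such rate [7]. Bandit results for dependent rewards, such as [8], impose mixing conditions.

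In this study, we prove the optimality theorem of [1] for all stationary ergodic environments, together with its exact rate. To our knowledge, almost sure optimality in this generality was not known for any constant-gain LA that uses neither forced exploration nor importance weights. We then show that the hypotheses are sharp in two respects. Lastly, we treat the search for a separating threshold, which according to [1] may fail, and give a rule that is always optimal for independent responses.

## 2 Learning Automaton

**(1) Random Environment**

There are $r\ge2$ actions $\alpha_1,\dots,\alpha_r$. An environment is a sequence

$$\xi(t)=(\xi_1(t),\dots,\xi_r(t))\in[0,1]^r,$$

where $\xi_i(t)$ is the normalized penalty that $\alpha_i$ would receive at time $t$. This covers the P-, Q- and S-models.

**Definition 2.1.** The environment is *ergodic* if $\xi$ is a stationary ergodic process. It is *independent* if the vectors $\xi(t)$ are i.i.d. In both cases $c_i$ denotes the mean of $\xi_i(0)$.

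An ergodic environment allows dependence across both times and actions. We extend it to a stationary process indexed by $\mathbb Z$ and write $\sigma$ for the time shift.

**(2) Learning Automaton and Environment Interaction**

At trial $t=0,1,\dots$, the automaton chooses an action $\alpha(t)$, using random numbers independent of $\xi$. If $\alpha(t)=\alpha_i$, it observes only $x(t)=\xi_i(t)$. Let $\phi_i(t)$ be the conditional probability of choosing $\alpha_i$ at trial $t$, and let $T_i(t)$ count the choices of $\alpha_i$ before trial $t$.

**Definition 2.2.** Put $c_*=\min_i c_i$. The automaton is *optimal* if

$$\lim_{t\to\infty}\sum_{i:\,c_i=c_*}\phi_i(t)=1\quad a.s.\tag{1}$$

## 3 β-Type Learning Automaton with 2-state Bayesian Estimators

Fix $0<\mu_1<\mu_2<1$ and $\gamma>0$. The estimator $BE_i$ has states $\omega_1,\omega_2$, with outputs $\mu_1,\mu_2$ and probabilities $\lambda_{i1},\lambda_{i2}$. We use the automaton of [1], with a fixed normalization and uniform tie-breaking.

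**Step 0:** Set $\lambda_{i1}(0)=\lambda_{i2}(0)=1/2$ for every $i$.

**Step 1:** The estimators draw their states independently. An action is chosen uniformly among those with the lowest output.

**Step 2:** If $\alpha_i$ was chosen, only $BE_i$ is updated, by

$$\lambda_{ik}(t+1)\propto\lambda_{ik}(t)\left[\mu_k^{x(t)}(1-\mu_k)^{1-x(t)}\right]^\gamma\quad(k=1,2).\tag{2}$$

Write $\lambda_i=\lambda_{i1}$ and $S_i=\log(\lambda_{i1}/\lambda_{i2})$, and put

$$\kappa=\gamma\log\frac{\mu_2(1-\mu_1)}{\mu_1(1-\mu_2)},\qquad \hat\mu=\frac\gamma\kappa\log\frac{1-\mu_1}{1-\mu_2}\in(0,1).\tag{3}$$

Then (2) becomes

$$S_i(t+1)=S_i(t)+\mathbf 1\{\alpha(t)=\alpha_i\}\,y_i(t),\qquad y_i(t)=\kappa(\hat\mu-\xi_i(t)),\tag{4}$$

where $|y_i(t)|\le\kappa$.

We call an estimator *active* if it draws $\omega_1$, and a trial *silent* if no estimator is active. Let $g_i\in[1/r,1]$ be the probability of choosing $\alpha_i$ given that $BE_i$ is active. Then

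$$\phi_i=\lambda_i g_i+\frac{\psi}{r},\qquad \psi=\prod_{k=1}^r(1-\lambda_k).\tag{5}$$

Each $\phi_i$ is a polynomial in $\lambda_1,\dots,\lambda_r$. Also $\lambda_i\le e^{S_i}$ and $1-\lambda_i\le e^{-S_i}$.

## 4 Optimality

The main result is the following. For independent responses, its first assertion is Theorem 4.2 of [1].

**Theorem 4.1.** Let the environment be ergodic, and suppose that, after renumbering the actions,

$$c_1<\hat\mu<c_j\quad(j\ge2).\tag{6}$$

Then the β-type LA is optimal for every $\gamma>0$. Moreover, for every $j\ge2$,

$$\lim_{t\to\infty}\frac{T_j(t)}{\log t}=\frac1{\kappa(c_j-\hat\mu)},\qquad \lim_{t\to\infty}\frac{\log\phi_j(t)}{\log t}=-1\quad a.s.\tag{7}$$

**Theorem 4.2.** Let $\mu_1,\mu_2,\gamma$ be arbitrary.

(a) In an independent environment whose unique best action is $\alpha_1$, condition (6) is necessary for optimality.

(b) For $r=2$, there is a deterministic environment with values in $\{0,1\}^2$ whose time averages converge to $(0,1)$, but in which $\limsup_t\phi_2(t)\ge1/4$ a.s.

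**Theorem 4.3.** Replace $x(t)$ in (2) by $x(t)-\theta(t)+\hat\mu$, where $\theta(0)=\hat\mu$ and

$$\theta(t)=\frac1t\sum_{s<t}x(s)+t^{-1/4}\quad(t\ge1).\tag{8}$$

The resulting automaton is optimal in every independent environment, including those with several best actions. If $c_j>c_*$, then $T_j(t)/\log t\to1/(\kappa(c_j-c_*))$ a.s.

To prove Theorem 4.1, we fix a path $\xi$ outside a null set and argue with the randomness of the automaton alone. This suffices by Fubini's theorem. Accordingly, $\Pr$ and $E$ refer to the automaton, and $\mathcal F_t$ is generated by its draws before trial $t$. All auxiliary parameters can be taken rational, so one null set serves throughout. The *density* of a set $G$ of times is $\lim_t|G\cap[0,t)|/t$.

We use Birkhoff's ergodic theorem, the Azuma–Hoeffding inequality, and the strong law for bounded martingale differences. We also use Lévy's lemma [9, §12.15]. It states that, almost surely, finitely many of a sequence of adapted events occur if their conditional probabilities have a finite sum, and otherwise their count is asymptotic to the partial sums of those probabilities.

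**Lemma 4.1.** For either automaton and any environment, $T_i(t)\to\infty$ a.s. for every $i$. Almost surely, if $\sum_t\psi(t)<\infty$ and $S_j(t)/T_j(t)\to-d<0$, then $T_j(t)/\log t\to1/d$.

**[Proof of Lemma 4.1]**

If $T_i$ is bounded, then $\lambda_i$ is eventually a positive constant. Hence $\sum_t\phi_i(t)=\infty$, contrary to Lévy's lemma.

For the second claim, put $F(t)=\sum_{s<t}\lambda_j(s)g_j(s)$. Lévy's lemma and (5) give $T_j\sim F$, so

$$F(t+1)-F(t)=e^{-(d+o(1))F(t)}.$$

For $0<\varepsilon<d$, the increments of $e^{(d+\varepsilon)F}$ tend to infinity, and those of $e^{(d-\varepsilon)F}$ tend to zero. Thus $e^{(d-\varepsilon)F(t)}\le t\le e^{(d+\varepsilon)F(t)}$ for large $t$. ∎

The next two lemmas concern one rarely chosen action. Let $z=-y_j$ for some $j\ge2$, so that under (6) $z$ is stationary and ergodic, $|z|\le\kappa$, and its mean $d$ is positive. Fix $\delta\in(0,1)$, put $p_k=e^{-(k+3)\delta}$, and fix an integer $k_*$ with $p_{k_*}\le1/2$. For $k\ge k_*$, define the forward and backward averages

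$$A_k^\pm(t)=\sum_{n\ge1}p_k(1-p_k)^{n-1}z(t\pm n).\tag{9}$$

**Definition 4.1.** A pair $(t,k)$ is *good* if every integer $l$ with $|l-k|\le\lceil\kappa/\delta\rceil$ satisfies $l\ge k_*$ and $|A_l^\pm(t)-d|\le\delta$ for both signs. Otherwise it is *bad*.

**Lemma 4.2.** Put $k(t)=\lfloor\delta^{-1}\log t\rfloor$. For every $a>0$ and almost every $\xi$,

$$\sum_{t\ge1}\sum_{k\ge k_*}\frac{e^{-a\delta|k-k(t)|}}{t}\,\mathbf 1\{(t,k)\text{ is bad}\}<\infty.\tag{10}$$

**[Proof of Lemma 4.2]**

We first show that

$$A^\pm_{k(t)}(t)\to d.\tag{11}$$

Let $Z_n=\sum_{l=1}^n(z(t\pm l)-d)$. The ergodic theorem, applied in both time directions, gives $|Z_n|\le\varepsilon(2t+n)+C_\varepsilon$ for every $\varepsilon>0$, with $C_\varepsilon$ independent of $t$ and $n$. For $p=p_{k(t)}\le1/t$, summation by parts gives

$$|A^\pm_{k(t)}(t)-d|=\Big|\sum_{n\ge1}p^2(1-p)^{n-1}Z_n\Big|\le3\varepsilon+C_\varepsilon/t.$$

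This proves (11).

Next, let $\|\cdot\|$ be the $L^2$ norm over the environment. By stationarity, $\|A^\pm_k(t)-A^\pm_l(t)\|$ does not depend on $t$. We need the square function bound

$$Q:=\sum_{k\ge k_*}\|A_{k+1}^\pm-A_k^\pm\|^2<\infty.\tag{12}$$

Bounds of this kind are classical [10], and we include the usual spectral proof. The average (9) has multiplier $m_{p_k}(w^{\pm1})$ on $|w|=1$, where $m_p(w)=pw/(1-(1-p)w)$. Put $u=|1-w|$, so that $|1-(1-p)w|^2=p^2+(1-p)u^2$. For $q=e^{-\delta}p$ and $p\le1/2$,

$$|m_p(w)-m_q(w)|\le\frac{(p-q)u}{q^2+u^2/2}\le4\min\{u/q,\,q/u\}.$$

The squares of these bounds have a sum over $q=p_k$ that is bounded uniformly in $w$. Integrating against the spectral measure of $z$ proves (12). The Cauchy–Schwarz inequality then gives

$$\sum_{k\ge k_*}\|A^\pm_{k+n}-A^\pm_k\|^2\le n^2Q.$$

In (10), the terms with $k<k_*+\lceil\kappa/\delta\rceil$ contribute $O(\sum_t t^{-1-a})$. For the other terms, replacing $k$ by the offending index $l$ costs a constant factor. It is therefore enough to treat the indicators $\mathbf 1\{|A_l^\pm(t)-d|>\delta\}$ with $l\ge k_*$. By (11), for all large $t$ these are at most

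$$4\delta^{-2}|A_l^\pm(t)-A_{k(t)}^\pm(t)|^2.$$

For each $k$ we have $\sum_{t:\,k(t)=k}1/t\le2$. Hence the series formed with these squares, over all $t$ with $k(t)\ge k_*$, has expectation at most a constant times $Q\sum_n n^2e^{-a\delta n}$. It is finite almost surely. ∎

**Definition 4.2.** A *δ-walk* started at $t_0$ consists of a stopping time $\zeta$ and an adapted process with $V(t+1)=V(t)+I(t)z(t)$, where $I(t)\in\{0,1\}$ is $\mathcal F_{t+1}$-measurable and

$$e^{-\delta-V(t)}\le\Pr[I(t)=1\mid\mathcal F_t]\le e^{\delta-V(t)}\quad(t_0\le t<\zeta).\tag{13}$$

Its *level* is $\lfloor V(t)/\delta\rfloor$. A *jump* is a time $t\in[t_0,\zeta)$ with $I(t)=1$. A jump is good if $(t,\lfloor V(t)/\delta\rfloor)$ is good.

After a good jump, the new level is at least $k_*$. A δ-walk is a discrete relative of Lamperti's time-changed processes [11], and the backward reading of its path below is suggested by the duality for such processes in [12].

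**Lemma 4.3.** Let $\delta$ be small enough in terms of $d$ and $\kappa$. There are measurable functions $\varepsilon_v(\xi)$, tending to zero a.s. as $v\to\infty$, such that every δ-walk with $V(t_0)\ge v$ satisfies

$$\Pr[\text{some jump is bad}\mid\mathcal F_{t_0}]\le\varepsilon_v(\sigma^{t_0}\xi).$$

**[Proof of Lemma 4.3]**

By shifting time we may take $t_0=0$, and we may assume $v\ge k_*\delta$. Put $a=\min\{1,d/(2\kappa^2)\}$, so that $a\kappa\le1/2$. Take $\delta$ so small that

$$\rho:=e^{4\delta}\left(1-a(d-\delta)+a^2\kappa^2\right)<1.$$

Let $J(t,k)$ be the event that a jump occurs at $t$ from level $k$ and all earlier jumps are good. It is empty unless $k\ge k_*$. We claim that, for $t\ge1$,

$$\Pr[J(t,k)]\le\frac Ct\,e^{-a\delta|k-k(t)|}.\tag{14}$$

In this proof, $C$ denotes constants depending only on $d,\kappa,\delta$.

On $J(t,k)$, list the jumps backwards as $t=s_0>s_1>\dots>s_n$, and put $s_{n+1}=-1$. The gaps $s_m-s_{m+1}$ sum to $t+1$. Hence some $m$ satisfies

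$$s_m-s_{m+1}\ge\ell_m:=\left\lceil\frac{t}{2(m+1)^2}\right\rceil.$$

Fix $m$ and $s_1,\dots,s_m$, and define the nonrandom integers

$$k_l=\Big\lfloor k-\delta^{-1}\sum_{i=1}^l z(s_i)\Big\rfloor\quad(0\le l\le m).$$

On the event considered, $V$ is constant on $(s_{l+1},s_l]$ and lies in $[k_l\delta,(k_l+2)\delta)$. By (13), the conditional jump probability there lies in $[p_{k_l},e^{4\delta}p_{k_l}]$. Since the earlier jumps are good, we need only consider tuples with

$$k_l\ge k_*,\qquad A^-_{k_l}(s_l)\ge d-\delta\qquad(1\le l\le m).\tag{15}$$

At each time $u\in(s_m-\ell_m,t]$, the event requires that $u<\zeta$ and that $V(u)$ lie in a prescribed interval. Both requirements are $\mathcal F_u$-measurable. The event also prescribes $I(u)$. Successive conditioning therefore bounds its probability by

$$e^{4\delta}p_{k_m}(1-p_{k_m})^{\ell_m-1}\prod_{l=0}^{m-1}e^{4\delta}p_{k_l}(1-p_{k_l})^{s_l-s_{l+1}-1}.$$

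For $p\le1/2$ we have $p(1-p)^{\ell-1}\le2pe^{-p\ell}\le2\ell^{-1-a}p^{-a}$. Also $p_{k_m}^{-a}\le p_k^{-a}\prod_{l=1}^m e^{-az(s_l)}$. The bound is thus at most

$$C\ell_m^{-1-a}p_k^{-a}\prod_{l=0}^{m-1}\left[e^{4\delta}p_{k_l}(1-p_{k_l})^{s_l-s_{l+1}-1}e^{-az(s_{l+1})}\right].\tag{16}$$

Sum (16) over $s_m$, then over $s_{m-1}$, and so on. The integer $k_l$ depends only on $s_1,\dots,s_l$. By (15) and the inequality $e^{-az}\le1-az+a^2\kappa^2$, the factor with index $l\ge1$ sums to at most $\rho$. The factor with $l=0$ sums to at most $e^{4\delta+a\kappa}$. Consequently,

$$\Pr[J(t,k)]\le Ct^{-1-a}p_k^{-a}\sum_{m\ge0}(m+1)^4\rho^m\le\frac Ct(tp_k)^{-a}.$$

Directly from (13), we also have $\Pr[J(t,k)]\le e^{4\delta}p_k$. Since $tp_k$ is within a constant factor of $e^{\delta(k(t)-k)}$, these two bounds give (14).

The probability of any jump by time $e^{v/2}$ is at most $(e^{v/2}+1)e^{\delta-v}$. By (14), the probability that the first bad jump comes later is at most $C$ times the part of (10) with $t>e^{v/2}$. Let $\varepsilon_v(\xi)$ be the sum of these two bounds. It tends to zero by Lemma 4.2. ∎

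We now return to the whole automaton under (6). Put

$$d_i=\kappa(\hat\mu-c_i),\qquad e_i=\operatorname{sign}d_i,\qquad b=\frac{\min_i|d_i|}{8r}.$$

Fix $\delta$ small enough for Lemma 4.3 to apply to every $z=-y_j$, $j\ge2$.

Call the state *clear* if $|S_i|>K$ for all $i$, and let $h$ be the number of positive $S_i$. In a clear state, the active estimators are exactly those with $S_i>0$, except with probability at most $re^{-K}$. Hence, for every sufficiently large $K>\kappa$, each clear state satisfies the following.

- **(C1)** If $S_i>0$, then $|\phi_i-1/h|\le b/\kappa$. If $h=0$, then $|\phi_i-1/r|\le b/\kappa$ for all $i$.
- **(C2)** If $S_j<0$, then $e^{-\delta}\le(h+1)e^{-S_j}\lambda_jg_j\le e^\delta$.

Fix such a $K$, and let $k_*$ be the least integer with $k_*\delta>K+\log r$. No $S_i$ can change sign while the state stays clear.

**Lemma 4.4.** For every $\eta\in(0,1/2)$, there are integers $v,N_0$ and a set $G$ of times, determined by $\xi$ and of density greater than $1-\eta$, with the following property. Let $t\in G$, $N\ge N_0$ and $M\subset\{1,\dots,r\}$, and suppose that

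$$e_iS_i(t)\ge v\quad(i\in M),\qquad |S_i(t)|\ge N^2\quad(i\notin M).$$

(a) With conditional probability at least $1-\eta$, the state is clear throughout $[t,t+N]$.

(b) Let $M=\{1,\dots,r\}$. With conditional probability at least $1-\eta$, the state stays clear forever, and whenever $\alpha_j$ with $j\ge2$ is chosen at a time $u\ge t$, the pair $(u,\lfloor(\log2-S_j(u))/\delta\rfloor)$ is good for $z=-y_j$.

**[Proof of Lemma 4.4]**

The process

$$B(t)=\max_i\sup_{s\ge0}\Big(\tfrac12|d_i|s-e_i\sum_{u=t}^{t+s-1}y_i(u)\Big)$$

is stationary and a.s. finite. Let $G$ be the set of times at which $B(t)\le v/4$ and the bound $\varepsilon_v(\sigma^t\xi)$ of Lemma 4.3 is at most $\eta/(4r)$ for every $j\ge2$. By the ergodic theorem, its density exceeds $1-\eta$ when $v$ is large.

Take $v>2K$, and take $N_0$ so large that $N^2-\kappa N>K$ for $N\ge N_0$. The state at time $t$ is then clear, and we let $h$ refer to this state. Let $\zeta$ be the first time $u>t$ at which either the state is not clear, or $h\ge1$ and trial $u-1$ was silent. We exclude three events.

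*First event.* The martingales

$$m_i(s)=\sum_{u=t}^{t+s-1}\big(\mathbf 1\{\alpha(u)=\alpha_i\}-\phi_i(u)\big)y_i(u)$$

have increments bounded by $\kappa$. The probability that $|m_i(s)|>bs+v/4$ for some $i$ and $s$ is at most

$$2r\sum_{s\ge1}\exp\left(-\frac{(bs+v/4)^2}{2\kappa^2s}\right),$$

which is below $\eta/4$ for large $v$. Exclude this event. Suppose that $i\in M$, and that $i=1$ or $h=0$. By (C1), until $\zeta$ the probability $\phi_i$ is within $b/\kappa$ of a constant $f\in[1/r,1]$. Hence, for $t+s\le\zeta$,

$$e_iS_i(t+s)\ge v+f\Big(\frac{|d_i|s}{2}-\frac v4\Big)-bs-\Big(bs+\frac v4\Big)\ge\frac v2+2bs.\tag{17}$$

*Second event.* If $h\ge1$, exclude a silent trial before $\min\{\zeta,t+N\}$. When $1\in M$, (17) shows that this costs a further probability of at most $\sum_{s\ge0}e^{-v/2-2bs}$. When $1\notin M$, some positive $S_i$ has $i\notin M$, and the cost is at most $Ne^{-N^2+\kappa N}$. Both are below $\eta/4$ for large $v$ and $N_0$.

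*Third event.* If $h\ge1$ and $j\in M\setminus\{1\}$, let $I(u)$ indicate that $BE_j$ is active and $\alpha_j$ is chosen. Start $V$ at $\log(h+1)-S_j(t)\ge v$, with increments $-I(u)y_j(u)$. Until a silent trial has occurred, $V=\log(h+1)-S_j$. By (C2), this is a δ-walk with stopping time $\zeta$. Exclude a bad jump in any of these walks, at a cost of at most $\eta/4$.

Outside these events, suppose that $\zeta\le t+N$. Then $\zeta$ was not caused by a silent trial. At time $\zeta$, the indices outside $M$ satisfy $|S_i|\ge N^2-\kappa N>K$, and those covered by (17) satisfy $|S_i|\ge v/2>K$. The remaining indices satisfy $-S_j\ge k_*\delta-\log r>K$, because all their jumps were good. Thus the state at $\zeta$ is clear, a contradiction. This proves (a).

When $M=\{1,\dots,r\}$, we have $h=1$ and no estimate involves $N$. The same argument with $N=\infty$ proves (b). ∎

**Lemma 4.5.** Almost surely, the set $\{t:|S_i(t)|\le K\}$ has density zero for every $i$ and $K$.

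**[Proof of Lemma 4.5]**

For nonempty $M$, put

$$D(M,K)=\{t:|S_i(t)|\le K\text{ for all }i\in M\}.$$

We prove by downward induction on $|M|$ that these sets have density zero. It suffices to consider large $K$. Fix $\eta$, and take $v,N_0,G$ from Lemma 4.4.

Let $n=rn_0$, and divide $[t,t+n)$ into $r$ consecutive blocks of length $n_0$. Call $t$ *regular* if $t+n\in G$ and, for every $i$, the sum of $e_iy_i$ over each block is at least $K+v$. For large $n_0$, the ergodic theorem shows that the other times have upper density at most $2\eta$.

For $N\ge N_0$, call $t$ *marked* if it is regular, belongs to $D(M,K)$, and satisfies $|S_i(t)|\ge N^2$ for all $i\notin M$. By the induction hypothesis, the regular times in $D(M,K)$ that are not marked have density zero. If $|M|=r$, there are no such times.

From a marked time, consider a fixed action sequence that plays one member of $M$ throughout each block and uses every member at least once. By (5), its conditional probability is at least

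$$q=\left[r(1+e^{K+\kappa n})\right]^{-n},$$

which does not depend on $N$. After this sequence, the hypotheses of Lemma 4.4 hold at time $t+n$.

Let $H_t$ be the event that $t$ is marked and the state is clear throughout $[t+n,t+n+N]$. Then $\Pr[H_t\mid\mathcal F_t]\ge q/2$ at every marked time. On the other hand, $H_t$ excludes marked times from $[t+n,t+n+N]$. Among any $N$ consecutive times, therefore, at most $n$ of the events $H_t$ occur.

Since $H_t\in\mathcal F_{t+n+N}$, the martingale strong law, applied in each residue class modulo $n+N$, gives

$$\sum_{s<t}\big(\mathbf 1_{H_s}-\Pr[H_s\mid\mathcal F_s]\big)=o(t).$$

Thus the marked times have upper density at most $2n/(qN)$, and $D(M,K)$ has upper density at most $2\eta+2n/(qN)$. Let $N\to\infty$ and then $\eta\to0$. ∎

**[Proof of Theorem 4.1]**

*Step 1: The sampling bias is $o(t)$.* If $|S_i(s)|>K$, then $|\lambda_i(s+1)-\lambda_i(s)|\le e^{\kappa-K}$. Lemma 4.5 and the polynomial form of $\phi_i$ therefore give

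$$\sum_{s<t}|\phi_i(s+1)-\phi_i(s)|=o(t).$$

Put $Y_n(s)=n^{-1}\sum_{l=0}^{n-1}(y_i(s+l)-d_i)$. For fixed $n$, shifting the summation index yields

$$\Big|\sum_{s<t}\phi_i(s)(y_i(s)-d_i)\Big|=\Big|\sum_{s<t}\phi_i(s)Y_n(s)\Big|+o(t)\le\sum_{s<t}|Y_n(s)|+o(t).$$

By the ergodic theorem, the time average of $|Y_n|$ converges to its mean, and this mean tends to zero as $n\to\infty$. The left side is therefore $o(t)$. With $\Phi_i(t)=\sum_{s<t}\phi_i(s)$, the martingale strong law gives

$$S_i(t)=d_i\Phi_i(t)+o(t).\tag{18}$$

*Step 2: The best action dominates.* Let $F$ have increments in $[0,1]$. Suppose that, for each $\varepsilon>0$ and all large $t$, the inequality $F(t)\ge\varepsilon t$ implies $F(t+1)-F(t)\le\varepsilon$. Then $F(t)-\varepsilon t$ is bounded above for each $\varepsilon$, so $F(t)=o(t)$.

This applies to $F(t)=\sum_{s<t}\lambda_j(s)\le r\Phi_j(t)$ for $j\ge2$. Indeed, for large $t$, (18) and $F(t)\ge\varepsilon t$ imply $S_j(t)\le-|d_j|\varepsilon t/(2r)$. It applies in the same way to $\sum_{s<t}\psi(s)\le r\Phi_1(t)$, because $\psi\le e^{-S_1}$. By (5), $\Phi_j(t)=o(t)$ for $j\ge2$. Hence

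$$S_1(t)=d_1t+o(t),\qquad S_j(t)=o(t),\qquad \sum_{s<t}\lambda_j(s)=o(t)\quad(j\ge2).\tag{19}$$

*Step 3: Optimality.* Take $v$ and $G$ from Lemma 4.4. By (19), the times at which $e_iS_i\ge v$ for all $i$ have density one. The first such time in $G$ is thus an a.s. finite stopping time, and we apply Lemma 4.4(b) there.

Since $\eta$ is arbitrary, the conclusions of Lemma 4.4(b) hold almost surely from some time on, with $S_j<-K$ for all $j\ge2$. This is true for every small $\delta$ and every sufficiently large $K$. Hence $S_j\to-\infty$ for $j\ge2$. Together with $S_1\to\infty$, this gives $\phi_1\to1$.

*Step 4: The rate.* Fix $j\ge2$, and put $z=-y_j$, $d=|d_j|$ and $V=\log2-S_j$. We have $g_j\to1/2$, and (19) gives $\psi e^{-S_j}\to0$. Hence $\phi_je^V\to1$.

Let $\tau_1<\tau_2<\cdots$ be the times at which $\alpha_j$ is chosen. Let $\chi_n$ indicate that $\phi_je^V\in[e^{-\delta},e^\delta]$ throughout $(\tau_n,\tau_{n+1}]$. Almost surely, for all large $n$, we have $\chi_n=1$ and the pair $(\tau_n,\lfloor V(\tau_n)/\delta\rfloor)$ is good.

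When this pair is good, let $l$ be the level of $V(\tau_n+1)$. Successive conditioning gives

$$\Pr[\tau_{n+1}=\tau_n+m,\ \chi_n=1\mid\mathcal F_{\tau_n+1}]\le e^{4\delta}p_l(1-p_l)^{m-1}.$$

Since $\kappa\pm z\ge0$ and $|A_l^+(\tau_n)-d|\le\delta$, it follows that

$$E\big[(\kappa\pm z(\tau_{n+1}))\chi_n\mid\mathcal F_{\tau_n+1}\big]\le e^{4\delta}(\kappa\pm d+\delta).$$

Apply the martingale strong law for both signs, and then let $\delta\to0$. This gives $n^{-1}\sum_{m\le n}z(\tau_m)\to d$, that is, $S_j/T_j\to-d$.

By (19), $\psi$ decays exponentially, so Lemma 4.1 gives the first limit in (7). Then $S_j(t)\sim-\log t$, which gives the second. ∎

**[Proof of Theorem 4.2]**

(a) Each action is chosen infinitely often. In an independent environment, $S_i$ observed after the successive choices of $\alpha_i$ is a random walk started at zero, with bounded steps of mean $\kappa(\hat\mu-c_i)$.

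If $c_j\le\hat\mu$ for some $j\ge2$, then $S_j\ge0$ infinitely often, and $\phi_j\ge1/(2r)$ at those times. If $c_1\ge\hat\mu$, then $S_1\le0$ infinitely often, and $1-\phi_1\ge(1-\lambda_1)(1-1/r)\ge1/4$ at those times.

(b) Take $\xi_1\equiv0$. Whatever the sequence $\xi_2$ is, we have $S_1\ge0$ and $\phi_1\ge1/4$. Hence $S_1$ grows linearly, and the number $n(t)$ of silent trials before $t$ is a.s. bounded.

Put $U=e^{-S_2}$. The process $U(t)e^{-\kappa n(t)}$ can increase only when $BE_2$ is active, so its conditional expected increment is at most $e^\kappa\lambda_2U\le e^\kappa$. Fatou's lemma gives

$$\liminf_{k\to\infty}2^{-k}U(2^k)<\infty\quad a.s.\tag{20}$$

Fix $\varepsilon\in(0,1/2]$ and put $\ell_k=\lfloor\varepsilon2^k\rfloor$. Suppose that, for all large $k$, the sequence $\xi_2$ equals $0$ on the window $[2^k,2^k+\ell_k)$ and $1$ on the rest of $[2^k,2^{k+1})$.

Inside a window, each choice of $\alpha_2$ multiplies $U$ by $e^{-\kappa\hat\mu}$, and $\phi_2\ge1/(4U)$ while $U>1$. If the zeros continued indefinitely, the expected time needed to reach $U\le1$ would be at most $LU$, where $L=4/(1-e^{-\kappa\hat\mu})$.

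Suppose that $U(2^k)\le C2^k$ for a fixed $C$. A number of choices bounded independently of $k$ brings $U$ below $\ell_k/(4L)$. For large $k$, this happens in the first half of the window with probability bounded away from zero, by comparison with a binomial variable with parameters $\lfloor\ell_k/2\rfloor$ and $1/(4C2^k)$. By Markov's inequality, $U\le1$ is then reached by the end of the window with probability at least $1/2$.

By (20) and Lévy's lemma, $S_2\ge0$ infinitely often a.s. This holds for every initial segment of $\xi_2$.

Now construct $\xi_2$ in finite stages $m=2,3,\dots$, each consisting of whole dyadic intervals and using $\varepsilon=1/m$. Make stage $m$ so long that $S_2\ge0$ occurs during it with probability at least $1-2^{-m}$. Later stages do not affect this event. By the Borel–Cantelli lemma, $\phi_2\ge1/4$ infinitely often a.s. The zeros of $\xi_2$ have density zero, so its time average tends to one. ∎

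**[Proof of Theorem 4.3]**

The increment of the chosen $S_i$ is now $\kappa(\theta(t)-x(t))$. Put $\Delta_i=c_i-c_*$, and assume that some $\Delta_i$ is positive, since otherwise there is nothing to prove. Let $R(t)=\sum_i\Delta_iT_i(t)$, and let $T_*(t)$ count the choices of best actions.

The successive responses of each action are i.i.d. By Hoeffding's inequality, the first $n$ responses of $\alpha_i$ sum to $nc_i+O(n^{2/3})$ a.s. Thus

$$\theta(t)-c_*=R(t)/t+t^{-1/4}+O(t^{-1/3}).\tag{21}$$

Suppose that the $l$-th choice of a best action occurs at time $t$. Either $t\le2l$, or $R(t)/t$ is at least half the smallest positive $\Delta_i$. In both cases, (21) gives $\theta(t)-c_*\ge l^{-1/4}/2$ for large $l$. Summing over these choices, we obtain for large $t$

$$\sum_{i:\,\Delta_i=0}S_i(t)\ge\frac\kappa2T_*(t)^{3/4},\qquad \psi(t)\le\prod_{i:\,\Delta_i=0}(1-\lambda_i(t))\le e^{-\kappa T_*(t)^{3/4}/2}.$$

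Since $T_*\to\infty$, some best action has an active estimator with conditional probability tending to one. Therefore $\liminf T_*(t)/t\ge1/r$, and then $\sum_t\psi(t)<\infty$.

We treat the positive values $D$ of the gaps in decreasing order. Suppose that $T_i=o(t)$ whenever $\Delta_i>D$. Then (21) gives

$$\limsup_t\,(\theta(t)-c_*)\le(1-1/r)D.$$

If $\Delta_j=D$, it follows that $\limsup S_j/T_j\le-\kappa D/r$. Hence $S_j\to-\infty$, $\phi_j\to0$ and $T_j=o(t)$. This induction proves optimality.

Finally, (21) now gives $\theta(t)\to c_*$, so $S_j/T_j\to-\kappa\Delta_j$. Lemma 4.1 yields the rate. ∎

## 5 Discussion

Theorem 4.1 covers periodic environments, environments switched by a finite irreducible Markov chain, and long-range dependent ergodic environments. The constants in (7) depend only on the means, so dependence has no first-order effect on the almost sure number of wrong choices.

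The result does not follow from the law of large numbers alone, as Theorem 4.2(b) shows. The additional input is (12): a stationary process has only a finite total amount of oscillation across time scales. The theorem of [5] concerns a different scheme and also admits nonstationary sequences that obey its rate condition, so neither result contains the other. A learner that explores at externally chosen random times, or reweights its observations, can avoid sampling bias by design. Theorem 4.1 shows that the β-type LA needs neither device.

All conclusions are almost sure statements about the best fixed action. We claim no finite-time or expected-regret bound, and no comparison with policies that switch actions to exploit the dependence. Theorem 4.3, whose threshold follows Sutton's idea of reinforcement comparison [13], uses a running mean and a clock in addition to the estimators.

## 6 Conclusion

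The separation condition of Hara et al. makes the β-type LA with 2-state Bayesian estimators optimal in every stationary ergodic environment, with an exact logarithmic rate. For independent responses the condition is also necessary, and it becomes unnecessary once the threshold is allowed to move. We have not removed both independence and separation at the same time, and leave this as an open problem.
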